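# A reducibility theorem for weak bilevel programming problems with bounded upper semicontinuous semialgebraic value functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A weak (pessimistic) linear bilevel problem can be reduced to a disjoint bilinear program. We ask how far this reduction reaches beyond the linear case. We consider weak problems over a polytope in which both objectives are linear, the follower solves a bounded and strictly feasible semidefinite program, and the leader only shifts its right-hand side. Their pessimistic value functions turn out to be exactly the bounded, upper semicontinuous, semialgebraic functions. We then determine the least size of such a representation up to a polynomial. With real constants allowed, it is the cost of computing the function by arithmetic operations, comparisons, and one final call to a semidefinite program with bounded variables. If that call is not needed, second-order cone constraints suffice. The function may be discontinuous, and the algorithm may have exponentially many branches. Every weak nonlinear problem with such a value function therefore reduces to a disjoint bilinear program over two spectrahedra. A principal-agent problem with a matching agent serves as a case study.

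**Keywords:** Bilevel programming; Bilinear programming; Semidefinite programming; Real computation; Principal-agent

**MSC:** 90C26; 90C22; 14P10

## 1. Introduction

In a weak bilevel programming problem, the leader evaluates a decision $x$ by the worst optimal response of the follower. This defines the pessimistic value function $\varphi(x)$, which the leader minimizes.

For the weak linear bilevel programming (WLBP) problem, Aboussoror and Mansouri [1] gave a penalty method. Zheng, Zhang, Zhang and Lu [21] removed the penalty parameter by reducing the problem to disjoint bilinear programs. They noted that their method depends on the structure of the problem, and proposed weak nonlinear problems for further study. Later reformulations [12,17,20] cover nonlinear problems, but their single-level versions rely on convexity assumptions on the given data.

A second line of work asks which functions a follower can produce. Continuous piecewise affine maps arise from parametric linear or quadratic programs [10], and continuous maps arise from general parametric convex programs [2]. Bolte et al. [6] realize large classes of semialgebraic functions by polynomial bilevel programs, in which $x$ enters the follower's objective.

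On the question of size, the closest result known to us is [19], which builds on [11]. It shows that the support function of a rational polytope with polynomial-time optimization and vertices of polynomial encoding length is a difference of two linear programs of polynomial size. That result concerns continuous piecewise linear functions. The value functions of weak nonlinear problems are usually neither continuous nor piecewise linear.

We keep the form of the WLBP problem and only replace its nonnegative orthant by semidefinite cones. We call the result a weak semidefinite bilevel programming (WSBP) problem. Throughout, the leader's set is a polytope, and the follower's feasible sets in a WSBP problem are bounded and strictly feasible. The contributions are as follows.

(i) A function is the pessimistic value function of a WSBP problem if and only if it is bounded, upper semicontinuous and semialgebraic. Any weak problem with such a value function reduces to a disjoint bilinear program, however nonconvex its follower may be (Theorem 5.2 and Corollary 5.1).

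(ii) For such a function, and with real constants allowed, the least size of a WSBP representation is polynomially equivalent to the cost of evaluating it by arithmetic, comparisons, and one final semidefinite program with bounded variables. Without that final program, second-order cones suffice (Theorem 5.2).

(iii) A corresponding equivalence holds for entire reaction maps with nonempty values and closed graph. For algorithms that use only the constant 1, and a rational leader's set, the new follower is constructed in polynomial time (Theorem 5.1).

(iv) The main step removes all comparisons from a real algorithm that describes a closed set of this kind, at polynomial cost (Theorem 4.1).

These are representation theorems. They do not make the leader's problem easy, and the programs they produce are badly scaled.

Section 2 gives the definitions, and Section 3 extends the duality transformation of [21]. Section 4 eliminates comparisons. Section 5 proves the main results. Section 6 treats two principal-agent problems, and Section 7 concludes.

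## 2. Formulation and basic definitions

### 2.1 WSBP problem

Let $K$ be the cone of positive semidefinite block diagonal matrices with a fixed block pattern. We treat these matrices as vectors, with the trace inner product. The WSBP problem is

$$\inf_{x\in X}\ \varphi(x),\qquad \varphi(x):=c^\top x+\max_{y\in\Psi(x)}d_1^\top y, \tag{1}$$

where $\Psi(x)$ is the solution set of the lower level problem

$$V(x):=\min_{y\in Y(x)} d_2^\top y,\qquad Y(x):=\{y:\ b-Ax-By\in K\}. \tag{2}$$

Its *size* is the number of variables plus the sum of the orders of the blocks. Its *block order* is the largest order of a block. Block order 1 gives the WLBP problem, and block order 2 gives second-order cone constraints. We assume:

**(A1)** For each $x\in X$, the set $Y(x)$ is bounded, and $b-Ax-By\in\operatorname{int}K$ for some $y$.

**(A2)** $X$ is a nonempty polytope in $[-1,1]^n$, with $n\ge1$.

Assumption (A2) is in force throughout.

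### 2.2 Programs and descriptions

**Definition 2.1.** A *program* of length $T$ is a list of $T$ registers. Each register is an input $x_i$, a real constant, the sum, difference or product of two earlier registers, or the sign $\operatorname{sgn}(a)\in\{-1,0,1\}$ of an earlier register $a$. The program is *constant-free* if its only constant is 1.

This is the circuit form of computation over the reals [5]. A real machine with branching and running time $T$ unrolls into a program of length $T^{O(1)}$. Divisions are handled by storing numerators and denominators.

**Definition 2.2.** A *description* of size $T$ of a set-valued map $\Gamma:X\rightrightarrows[-1,1]^m$ is an identity

$$\Gamma(x)=\Big\{(\xi_1,\dots,\xi_m):\ \xi\in[-1,1]^s,\ \ L(x;\xi):=L_0(x)+\sum_{i=1}^s\xi_iL_i(x)\succeq0\Big\}. \tag{3}$$

Here the $L_i(x)$ are symmetric matrices of order $p$ with a fixed block pattern, their entries are registers of a program of length at most $T$, and $n,s,p\le T$. The block order of the description is defined as for (2).

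Thus an algorithm reads $x$ and writes down a bounded semidefinite system. The entries it writes may jump arbitrarily as $x$ moves.

**Definition 2.3.** A *circuit* is a list of registers $g_i=h_i(\ell_i(x,g_1,\dots,g_{i-1}))$ such that:

- each $h_i$ is one of $t\mapsto t$, $t\mapsto|t|$, $t\mapsto t^2$;
- each $\ell_i$ is affine with coefficients in $[-1,1]$;
- each $\ell_i$ takes a value in $[-1,1]$ whenever the circuit is evaluated at a point of $X$.

Circuits contain no comparisons. They can multiply, since $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$.

We use the following form of quantifier elimination [3, Theorem 14.16].

**Theorem 2.1.** Consider a first-order formula over $\mathbb R$ with at most three blocks of quantifiers, $\nu\ge2$ variables, and polynomials of degree at most $d$, where $d\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $d^{\nu^{O(1)}}$. If the given coefficients are integers of at most $\tau$ bits, then the new ones are integers of at most $\tau d^{\nu^{O(1)}}$ bits. These bounds do not depend on the number of polynomials.

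## 3. Duality transformation

This section carries the argument of [21] over to (1). We use conic duality: a strictly feasible problem with finite value has a dual solution with the same value [4]. Put $W:=\{(x,y):x\in X,\ y\in Y(x)\}$.

**Lemma 3.1.** Under (A1), the set $W$ and the graph of $\Psi$ are compact, and $V$ is continuous on $X$. Moreover, there is $R$ such that, for every $x\in X$, we have $y\in\Psi(x)$ if and only if some $z$ satisfies

$$y\in Y(x),\quad z\in K,\quad B^\top z=-d_2,\quad \operatorname{tr}z\le R,\quad d_2^\top y+(b-Ax)^\top z\le0. \tag{4}$$

**Proof.** A recession direction of the closed convex set $W$ has zero $x$-part. It is therefore a recession direction of a bounded set $Y(x)$, so it is zero. Hence $W$ is compact.

By compactness of $X$, there is $\varepsilon>0$ such that each $x\in X$ admits $y_0$ with $b-Ax-By_0\succeq\varepsilon I$. A dual solution $z$ of (2) satisfies

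$$\varepsilon\operatorname{tr}z\le z^\top(b-Ax-By_0)=d_2^\top y_0-V(x).$$

The right side is bounded uniformly in $x$. This gives $R$, and (4) follows from duality. Also, $V(x)$ is the maximum of $-(b-Ax)^\top z$ over a fixed compact set. So $V$ is continuous, and the graph of $\Psi$ is closed in $W$. ∎

Let $Z:=\{(u,v):u\ge0,\ v\in K,\ B^\top v+ud_2=d_1\}$. Consider the disjoint bilinear program over two spectrahedra

$$\inf\ \ c^\top x+(b-Ax)^\top v+u\,d_2^\top w\qquad\text{s.t.}\quad (x,w)\in W,\quad (u,v)\in Z. \tag{5}$$

**Theorem 3.1.** Under (A1), for each fixed $x\in X$ the infimum of (5) over $(w,u,v)$ equals $\varphi(x)$.

**Proof.** For feasible $(w,u,v)$ and $y\in\Psi(x)$ we have

$$d_1^\top y=v^\top By+ud_2^\top y\le(b-Ax)^\top v+ud_2^\top w.$$

So the infimum is at least $\varphi(x)$.

Now fix $w\in\Psi(x)$ and $u\ge0$. By duality, minimizing over $v$ gives

$$\varphi_u(x):=c^\top x+\max_{y\in Y(x)}\big[d_1^\top y-u(d_2^\top y-V(x))\big]\ \ge\ \varphi(x). \tag{6}$$

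At a maximizer $y_u$, the quantity $u(d_2^\top y_u-V(x))$ is nonnegative and bounded above independently of $u$. Hence all cluster points of $y_u$ as $u\to\infty$ lie in $\Psi(x)$, and $\varphi_u(x)\to\varphi(x)$. ∎

In particular, (1) and (5) have the same optimal value. The infimum over $u$ need not be attained.

## 4. Elimination of comparisons

In this section $\Gamma$ has a closed graph and a description (3) of size $T$. We may assume that the program contains a sign operation.

A *path* $\sigma$ assigns a value $\sigma_i\in\{-1,0,1\}$ to the $i$-th sign operation, for each $i$. Substituting these values turns every register into a polynomial in $x$ of degree at most $2^T$. In the constant-free case its coefficients are integers of at most $2^T+1$ bits.

Let $q_i^\sigma$ be the resulting argument of the $i$-th sign operation, and let $L^\sigma$ be the resulting matrix in (3). Let $\mathcal Q$ be the finite set of all the $q_i^\sigma$. By induction on $i$, the program follows $\sigma$ at $x$ if and only if $\operatorname{sgn}q_i^\sigma(x)=\sigma_i$ for all $i$. Define the continuous function

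$$\gamma_\sigma(x,y):=\min\{-\lambda_{\min}(L^\sigma(x;\xi)):\ \xi\in[-1,1]^s,\ (\xi_1,\dots,\xi_m)=y\}.$$

If the program follows $\sigma$ at $x$, then $y\in\Gamma(x)$ if and only if $\gamma_\sigma(x,y)\le0$.

We will run the program polynomially many times, treating small numbers as zero. Each run yields a valid relaxation of $\Gamma(x)$, and at least one run is exact. Working one scale at a time is inspired by [8], and widely separated thresholds are used in [9].

### 4.1 Two estimates

For $0<\kappa<1$ and an integer $N\ge2$, let

$$\Omega_r:=\{t\in\mathbb R^r:\ 0<t_1\le\kappa,\ \ 0<t_{i+1}\le t_i^N\ \text{ for } i<r\}.$$

This set is connected and has interior points.

**Lemma 4.1.** Let $P=\sum_\alpha c_\alpha t^\alpha$ be a nonzero polynomial of degree $\delta<N$. Suppose that $\kappa\sum_\beta|c_\beta|<|c_\alpha|$ for every nonzero $c_\alpha$. Then $P$ has no zero in $\Omega_r$.

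**Proof.** Among the monomials of $P$, choose $t^\alpha$ with $(\alpha_r,\dots,\alpha_1)$ lexicographically least. For another monomial $t^\beta$, let $i$ be the largest index with $\beta_i\ne\alpha_i$. Then $\beta_i>\alpha_i$.

If $i=1$, then $t^{\beta-\alpha}\le t_1\le\kappa$ on $\Omega_r$. If $i>1$, then $t^{\beta-\alpha}\le t_it_{i-1}^{-\delta}\le t_{i-1}\le\kappa$. So the term $c_\alpha t^\alpha$ exceeds the sum of all the others in absolute value. ∎

Part (a) of the next lemma says that polynomials in $n$ variables exhibit at most $n$ widely separated small scales at any point. Part (b) is an effective Łojasiewicz inequality; compare [16].

**Lemma 4.2.** There are $N=2^E$, with $1\le E\le T^{O(1)}$, and $\kappa\in(0,\frac12]$ with the following properties.

(a) There are no $x\in X$ and $q_1,\dots,q_{n+1}\in\mathcal Q$ with $(|q_1(x)|,\dots,|q_{n+1}(x)|)\in\Omega_{n+1}$.

(b) Let $x\in X$, $y\in\Gamma(x)$, $0\le\theta\le1$ and $0\le\rho<\kappa^N$. Suppose that a path $\sigma$ satisfies

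$$\sigma_iq_i^\sigma(x)\ge\theta\ \text{ if }\sigma_i\neq0,\qquad |q_i^\sigma(x)|\le\rho\ \text{ if }\sigma_i=0. \tag{7}$$

Then $\theta\,\gamma_\sigma(x,y)\le\rho^{1/N}$.

The number $E$ can be taken to be a fixed polynomial in $T$. If the program is constant-free and $X$ is given by integer inequalities with coefficients of at most $T$ bits, one can take $\kappa=2^{-N}$.

**Proof.** Consider the following finitely many sets:

- for each tuple $q\in\mathcal Q^{n+1}$, the image $S_q$ of $X$ under $(|q_1|,\dots,|q_{n+1}|)$;
- for each path $\sigma$, the set $S_\sigma$ of pairs $(t_1,t_2)$ for which some $x\in X$, $y\in\Gamma(x)$ and $\theta\in[0,1]$ satisfy (7) with $\rho=t_2$, together with $\theta\gamma_\sigma(x,y)\ge t_1$.

The condition $y\in\Gamma(x)$ is existential: we take a disjunction over paths and express semidefiniteness as $L=C^\top C$. The condition $\theta\gamma_\sigma(x,y)\ge t_1$ says that for each admissible $\xi$ there is a unit vector $e$ with $-\theta e^\top L^\sigma(x;\xi)e\ge t_1$.

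So all these sets are defined with at most three blocks of quantifiers, $T^{O(1)}$ variables and degrees $2^{O(T)}$. By Theorem 2.1, they have quantifier-free definitions of degree $2^{T^{O(1)}}$.

Choose $N$ above these degrees, and choose $\kappa$ so that Lemma 4.1 applies to every nonzero polynomial occurring in the definitions. In the integer case the coefficients have $2^{T^{O(1)}}$ bits, so $\kappa=2^{-N}$ works for a sufficiently large polynomial $E$. Each of these polynomials then has constant sign on the relevant $\Omega_r$. Consequently, *each of our sets either contains $\Omega_r$ or is disjoint from it.*

The set $S_q$ has measure zero in $\mathbb R^{n+1}$, so it is disjoint from $\Omega_{n+1}$. This proves (a).

Suppose that $S_\sigma\supseteq\Omega_2$. Fix $t_1=\kappa$, let $t_2\to0$, and pass to a limit $(x,y,\theta)$ of witnesses. Since the graph is closed, $y\in\Gamma(x)$. Also $\theta\gamma_\sigma(x,y)\ge\kappa$, so $\theta>0$ and $\gamma_\sigma(x,y)>0$. But (7) holds with $\rho=0$ and $\theta>0$, so the program follows $\sigma$ at $x$. This forces $\gamma_\sigma(x,y)\le0$, a contradiction. Thus $S_\sigma\cap\Omega_2=\varnothing$.

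If (b) failed, we could choose $t_1$ with $\rho^{1/N}<t_1\le\min\{\kappa,\theta\gamma_\sigma(x,y)\}$. Then $(t_1,t_1^N)$ would lie in $S_\sigma\cap\Omega_2$. ∎

### 4.2 Runs with thresholds

A *run with threshold* $\theta\ge0$ executes the program with $\operatorname{sgn}(a)$ replaced by

$$\operatorname{sgn}_\theta(a):=\begin{cases}0,&|a|<\theta,\\ \operatorname{sgn}(a),&|a|>\theta.\end{cases}$$

The run *fails* if it meets $|a|=\theta$. Otherwise it produces a path $\sigma$ and a *residual*

$$\rho:=\max_i\,(1-\sigma_i^2)\,|q_i^\sigma(x)|\ \le\ \theta.$$

These satisfy (7). If $\rho=0$, then $\sigma$ is the path that the program really follows.

Put $J:=n(n+1)/2+1$. For each $j=1,\dots,J$, start from $\rho_{j,0}:=\kappa$. For $l=1,\dots,n+1$, perform the run $(j,l)$ with threshold

$$\theta_{j,l}:=\rho_{j,l-1}^{\,N^{2j}},$$

and call its residual $\rho_{j,l}$. The run $(j,l)$ is *defined* at $x$ if none of the runs $(j,1),\dots,(j,l)$ fails. Every defined run has $\rho\le\theta\le\kappa^{N^2}<\kappa^N$.

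**Lemma 4.3.** For each $x\in X$, some defined run has $\theta>0$ and $\rho=0$.

**Proof.** Let

$$M:=\{\kappa\}\cup\{|q(x)|:\ q\in\mathcal Q,\ 0<|q(x)|\le\kappa\}.$$

Put $c_0:=\kappa$. Let $c_i$ be the largest element of $M$ not exceeding $c_{i-1}^N$, as long as there is one. By Lemma 4.2(a), the last index is at most $n$.

Every $t\in M$ lies in an interval $(c_i^N,c_i]$. With $\lambda(t):=\log_N\ln(1/t)$, this means

$$\lambda(c_i)\le\lambda(t)<\lambda(c_i)+1.$$

Call $j\ge1$ *bad* if $t'=t^{N^{2j}}$ for some $t,t'\in M$, that is, if $\lambda(t')-\lambda(t)=2j$. Let $i$ and $i'$ index the intervals containing $t$ and $t'$. Then $i<i'$ and

$$|2j-(\lambda(c_{i'})-\lambda(c_i))|<1.$$

So the pair $(i,i')$ determines $j$, and at most $n(n+1)/2$ values of $j$ are bad. Fix $j\le J$ that is not bad.

Suppose that $\rho_{j,l-1}$ is defined and positive. Then it belongs to $M$, and $0<\theta_{j,l}\le\kappa$. Failure of the run $(j,l)$ would put $\theta_{j,l}$ in $M$ and make $j$ bad. So this run is defined.

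If $\rho_{j,1},\dots,\rho_{j,n+1}$ were all positive, they would contradict Lemma 4.2(a). The first run with zero residual is the one required. ∎

The runs are discontinuous in $x$. The next lemma expresses them as quotients of continuous functions. Regard all the runs as a single computation using $+,-,\times,|\cdot|$ and $\operatorname{sgn}_\theta$. Its length is $T^{O(1)}$, because a threshold costs $2jE$ squarings and $\max\{a,b\}=(a+b+|a-b|)/2$. A register is *defined* at $x$ if no threshold operation on which it depends fails.

**Lemma 4.4.** There is a circuit of length $T^{O(1)}$ that contains two registers $r',r''$ for each register $r$ of this computation, with the following property. Where $r$ is defined, $r''>0$ and $r=r'/r''$. Elsewhere, $r'=r''=0$.

**Proof.** Represent an input by $(x_i,1)$ and a constant $a$ by $(a,1)/(1+|a|)$. Represent $a\pm b$, $ab$ and $|a|$, respectively, by

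$$\Big(\frac{a'b''\pm b'a''}2,\ \frac{a''b''}2\Big),\qquad (a'b',\ a''b''),\qquad (|a'|,\ a'').$$

For $\operatorname{sgn}_\theta(a)$, put $\mu:=a'\theta''$ and $\nu:=\theta'a''\ge0$, and use

$$r':=\mu+\Big|\frac{\mu-\nu}2\Big|-\Big|\frac{\mu+\nu}2\Big|,\qquad r'':=\big|\,|\mu|-\nu\,\big|.$$

The number $r'$ equals $\mu-\nu$ if $\mu>\nu$, equals $\mu+\nu$ if $\mu<-\nu$, and is zero otherwise. If $a$ and $\theta$ are defined, then $(\mu,\nu)$ is a positive multiple of $(a,\theta)$. If not, $\mu=\nu=0$.

The property follows by induction. All values stay in $[-1,1]$, and each step adds a bounded number of registers. ∎

**Theorem 4.1.** Let $\Gamma$ have a closed graph and a description of size $T$ and block order $k$. Then $\Gamma$ has a description of size $T^{O(1)}$ and block order at most $\max\{k,2\}$ whose entries are registers of a circuit. Under the last hypothesis of Lemma 4.2, this description has rational constants and is computable in time $T^{O(1)}$.

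**Proof.** Fix a run, with threshold $\theta$, path $\sigma$ and residual $\rho$. Let $D$ be the product of the denominators that Lemma 4.4 assigns to $\rho$ and to the entries of the matrices $\theta L_i^\sigma(x)$.

The residual depends on every threshold operation of this run and of the preceding runs with the same $j$. Hence $D>0$ exactly where the run is defined.

Multiplying each numerator by the other denominators gives circuit registers for $D\rho$ and for the entries of $D\theta L_i^\sigma(x)$. Repeated squaring then gives $D^N\rho=D^{N-1}(D\rho)$. All these registers vanish where the run is undefined.

Give the run its own vector $\xi\in[-1,1]^s$, except that the first $m$ coordinates $y$ are shared by all runs. Add variables $\eta_0,\dots,\eta_E\in[-1,1]$, and impose

$$D\theta L^\sigma(x;\xi)+\eta_0I\succeq0,\qquad \eta_e^2\le\eta_{e+1}\quad(0\le e<E),\qquad \eta_E\le D^N\rho. \tag{8}$$

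The quadratic inequalities are blocks of order 2. We claim that the systems (8), taken over all runs, describe $\Gamma$.

Let $y\in\Gamma(x)$. An undefined run is satisfied by $\eta=0$ and any admissible $\xi$. For a defined run, take $\xi$ attaining $\gamma_\sigma(x,y)$, and put $\eta_e=(D\rho^{1/N})^{2^e}$. Lemma 4.2(b) gives (8).

Conversely, let $y$ satisfy all the systems. Take the run supplied by Lemma 4.3. Its system forces $\eta_0=0$, and it has $D\theta>0$. So $L^\sigma(x;\xi)\succeq0$ for the true path $\sigma$, and $y\in\Gamma(x)$.

There are $J(n+1)$ runs, so the size is polynomial. In the integer case, $\kappa$ is obtained from $1/2$ by $E$ squarings, and the whole construction is explicit. ∎

**Remark 4.1.** Suppose that the indicator $\chi$ of a closed set $S\subseteq X$ is a register of a program of length $T\ge n$. Apply the proof to $\Gamma(x)=[-1,\chi(x)]$ at $y=1$. It shows that $x\in S$ if and only if every run satisfies

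$$\max\{0,\ D\theta(1-\chi^\sigma)\}^N\le D^N\rho.$$

Summing the violations gives a function whose zero set in $X$ is $S$, computed by $T^{O(1)}$ operations $+,-,\times,|\cdot|$.

## 5. Reduction to a WSBP problem and to a disjoint bilinear program

### 5.1 Reaction maps

In Theorem 4.1, the coefficients of the system still depend nonlinearly on $x$. We now let the follower compute them. Semidefinite programs were used to evaluate arithmetic circuits in [18], and linear programs to evaluate neural networks in [11]. We also need to multiply a computed number by a variable that remains free.

**Lemma 5.1.** Let $a\in\mathbb R$ and $\xi\in[-1,1]$. There are $\alpha,\beta$ with

$$\begin{pmatrix}\alpha&a+\pi\\a+\pi&1+\xi\end{pmatrix}\succeq0,\qquad \begin{pmatrix}\beta&a-\pi\\a-\pi&1-\xi\end{pmatrix}\succeq0,\qquad \alpha+\beta\le2a^2 \tag{9}$$

if and only if $\pi=a\xi$.

**Proof.** If $\pi=a\xi$, take $\alpha=a^2(1+\xi)$ and $\beta=a^2(1-\xi)$.

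Conversely, evaluate both quadratic forms at $(1,-a)$. The two values are nonnegative, and their sum is $\alpha+\beta-2a^2\le0$. So $(1,-a)$ lies in the kernel of the first matrix. Its second row gives $\pi=a\xi$. ∎

**Theorem 5.1.** Let $\Gamma:X\rightrightarrows[-1,1]^m$.

1) Suppose that $\Gamma$ has nonempty values, a closed graph, and a description of size $T$ and block order $k$. Then there is a lower level problem (2) satisfying (A1), of size $T^{O(1)}$ and block order at most $\max\{k,2\}$, such that

$$\Gamma(x)=\{(y_1,\dots,y_m):\ y\in\Psi(x)\}\qquad\text{for all }x\in X. \tag{10}$$

If the program is constant-free and $X$ is given by integer inequalities with coefficients of at most $T$ bits, then this problem has rational data and can be constructed in time $T^{O(1)}$.

2) Conversely, suppose that (10) holds for a problem of size $T$ satisfying (A1). Then $\Gamma$ has nonempty values, a closed graph, and a description of size $T^{O(1)}$ with the same block order.

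**Proof.** Part 2) follows from Lemma 3.1. System (4) is linear in $(y,z)$ over the cone $K$, and its coefficients are affine in $x$. Its variables are uniformly bounded, so the auxiliary ones can be rescaled into $[-1,1]$.

For part 1), take the description from Theorem 4.1, and write it as (3). Extend its circuit by the square of every register that occurs as an entry. Finally append a register $g_\omega=|0|$. Let $g_1^*,\dots,g_\omega^*$ be the true values of the registers at $x$.

The follower's variables are $\xi$, the numbers $g_1,\dots,g_\omega$, and a triple $(\pi,\alpha,\beta)$ for each product $a\xi_i$ occurring in $L(x;\xi)$. The follower minimizes $\sum_i9^{-i}g_i$ subject to:

- (C1) $g_i\ge h_i(\ell_i(x,g_1,\dots,g_{i-1}))$ for all $i$;
- (C2) system (9) for each product, with $a$ and $a^2$ replaced by the variables of their registers;
- (C3) $-1\le\xi_i\le1$ for all $i$, and $L\succeq0$ with each product replaced by its $\pi$ and each entry of $L_0$ replaced by its variable;
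- (C4) all variables lie in $[-3,3]$.

Every block of (C2) and (C3), including the scalar ones, is relaxed by adding $g_\omega I$. The constraints are jointly affine matrix inequalities in $x$ and the follower's variables, so this problem has the form (2).

*The follower computes the circuit.* Let $g$ satisfy (C1), and put $\Delta_i:=g_i-g_i^*$. Each $h_i$ is convex and has a subgradient in $[-2,2]$ at every point of $[-1,1]$. Hence $\Delta_i\ge-2\sum_{j<i}|\Delta_j|$, which implies

$$\Delta_i\ge|\Delta_i|-4\sum_{j<i}|\Delta_j|.$$

Since $\sum_{i>j}9^{-i}\le9^{-j}/8$, we obtain

$$\sum_i9^{-i}\Delta_i\ \ge\ \frac12\sum_i9^{-i}|\Delta_i|. \tag{11}$$

When $g=g^*$, we have $g_\omega=0$. By Lemma 5.1, (C2) and (C3) then reduce to the description of $\Gamma(x)$. The accompanying values satisfy $|\pi|\le1$ and $0\le\alpha,\beta\le2$, so (C4) holds.

As $\Gamma(x)\ne\varnothing$, there is a feasible point with $g=g^*$. By (11), the optimal points are exactly the feasible points with $g=g^*$. This proves (10).

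*Assumption (A1) holds.* Boundedness follows from (C4). For strict feasibility, start from an optimal point and keep $\xi$ and all the triples. Recursively set $g_i=h_i(\ell_i)+\delta$ for $i<\omega$, and set $g_\omega=1$. For small $\delta>0$, every constraint is strictly satisfied.

The bounds on size and construction time follow from Theorem 4.1. ∎

A description cannot be replaced by the weaker hypothesis that $\Gamma$ is semialgebraic with convex values. The sets in (10) are projections of spectrahedra, and some compact convex semialgebraic sets are not [15]. For intervals, however, this obstacle disappears.

### 5.2 Value functions

The next lemma combines Thom's encoding of real roots [3] with the moment method of [13].

**Lemma 5.2.** For every semialgebraic function $f:X\to[-1,1]$, the map $x\mapsto[-1,f(x)]$ has a description.

**Proof.** Take a quantifier-free formula for the graph of $f$, and fix $x\in X$. Some polynomial of the formula, viewed as a polynomial $P(t)$ in the last variable, is nonzero and vanishes at $f(x)$. Otherwise the fiber of the graph over $x$ would contain an interval.

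Let $d\ge1$ be the degree of $P$. Choose $\varepsilon_j\in\{-1,1\}$ with $\varepsilon_jP^{(j)}(f(x))\ge0$ for $j=1,\dots,d$. Downward induction on $j$ shows that the set where all these $d$ inequalities hold is an interval. On it $P$ is monotone, so $f(x)$ is the only root of $P$ there.

Consider linear functionals $\Lambda$ on $\mathbb R[t]/(P)$ such that

$$\Lambda(1)=1,\qquad\Lambda(h^2)\ge0,\qquad\Lambda(\varepsilon_jP^{(j)}h^2)\ge0\qquad\text{for all }h\text{ and }j. \tag{12}$$

By the Cauchy–Schwarz inequality, $\{h:\Lambda(h^2)=0\}$ is an ideal. On the quotient by this ideal, $\Lambda(hh')$ is an inner product, and multiplication by $t$ is self-adjoint and annihilated by $P$. By the spectral theorem, $\Lambda$ is a convex combination of evaluations at real roots of $P$.

Choose $h$ vanishing at all real roots but one. This shows that every root of positive weight satisfies all the inequalities $\varepsilon_jP^{(j)}\ge0$. So evaluation at $f(x)$ is the unique solution of (12).

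Conditions (12), together with $y\le\Lambda(t)$, form a linear matrix inequality in $y$ and the numbers $\Lambda(t^i)$, $i<d$. These numbers lie in $[-1,1]$ at the solution. After multiplication by an even power of the leading coefficient of $P$, the coefficients of the inequality are polynomials in $x$.

There are finitely many choices of the polynomial, of $d$ and of $\varepsilon$. Each is valid on a semialgebraic subset of $X$, so a program can select the first valid one. Place the systems for all choices on one diagonal, with separate auxiliary variables, and multiply the unselected systems by zero. ∎

**Theorem 5.2.** Let $f:X\to\mathbb R$.

1) The function $f$ is the pessimistic value function of a WSBP problem satisfying (A1) if and only if it is bounded, upper semicontinuous and semialgebraic.

Suppose now that $f$ has these properties and is scaled so that $|f|\le1$.

2) Let $S(f)$ be the least size of such a problem. Let $T(f)$ be the least size of a description of a map $\Gamma:X\rightrightarrows[-1,1]$ with $f(x)=\max\Gamma(x)$ on $X$. Then

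$$S(f)\le T(f)^{O(1)}\qquad\text{and}\qquad T(f)\le S(f)^{O(1)}.$$

3) If $f=r_1/r_2$ on $X$ for two registers of a program of length $T\ge n$, then there is such a problem of size $T^{O(1)}$ and block order at most 2. Under the integrality hypotheses of Theorem 5.1, it can be constructed in polynomial time.

**Proof.** By Lemma 3.1, the graph of $\Psi$ is compact, so $\varphi$ is bounded and upper semicontinuous. It is semialgebraic by quantifier elimination. This proves necessity in 1).

Now let $f:X\to[-1,1]$ be upper semicontinuous. The map $x\mapsto[-1,f(x)]$ has nonempty values and a closed graph. Whenever it has a description, Theorem 5.1 applies, and the choice $c=0$, $d_1=(1,0,\dots,0)^\top$ gives $\varphi=f$. The descriptions we need are obtained as follows.

- For sufficiency in 1), use Lemma 5.2 and rescale $d_1$.
- For the first bound in 2), add a new output variable $y\le\xi_1$ to the description of $\Gamma$.
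- For 3), use the single inequality $r_1r_2-r_2^2y\ge0$.

For the second bound in 2), take system (4) with rescaled variables. Add an output variable $\xi_1\in[-1,1]$ subject to $\xi_1\le c^\top x+d_1^\top y$. ∎

**Corollary 5.1.** Let $\Psi_0$ be a set-valued map on $X$ with nonempty values and a compact semialgebraic graph. Let $F$ be continuous and semialgebraic on that graph. Then there is a disjoint bilinear program (5) whose infimum for each fixed $x\in X$ equals

$$f(x):=\max_{y\in\Psi_0(x)}F(x,y).$$

After scaling to $|f|\le1$, it can be chosen of size $T(f)^{O(1)}$.

**Proof.** The function $f$ is bounded, upper semicontinuous and semialgebraic. Apply Theorems 5.2 and 3.1. ∎

The corollary covers every follower who minimizes a polynomial in $(x,y)$ over a fixed nonempty compact semialgebraic set of responses $y$. That set may be nonconvex or finite, and $F$ need not be concave in $y$.

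## 6. A case-based example and analysis

In the principal-agent model of [21], the agent's utility is fixed and linear, and the contract only changes the agent's feasible region. We show how two wage contracts take this form once second-order cones are allowed.

### 6.1 An agent with two actions

The principal offers a wage $x\in[0,1]$ for a task worth 1, which costs the agent $1/2$. The agent works if $x>1/2$, and a pessimistic principal assumes that he declines at $x=1/2$. Her loss is therefore

$$f(x)=0\quad(x\le\tfrac12),\qquad f(x)=x-1\quad(x>\tfrac12).$$

Put $a:=x-\frac12$. Consider a follower who minimizes $\alpha+\beta$ subject to

$$p\ge0,\quad p\ge a,\quad \alpha,\beta\le3,\quad\begin{pmatrix}\alpha&p\\p&e\end{pmatrix}\succeq0,\quad\begin{pmatrix}\beta&p-a\\p-a&1-e\end{pmatrix}\succeq0.$$

Assumption (A1) holds, and the optimal value is $a^2$. The optimal $(p,e)$ is $(a,1)$ if $a>0$ and $(0,0)$ if $a<0$. If $a=0$, then $p=0$ and $e\in[0,1]$ is arbitrary. The linear loss $p-e/2$ thus has pessimistic value $f(x)$.

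The infimum $-1/2$ is not attained. By Lemma 3.1, applied to the objectives $d_2$ and $ud_2-d_1$, each penalized function $\varphi_u$ in (6) is continuous. Since $\varphi_u\ge f>-1/2$, its minimum exceeds $-1/2$. So no fixed penalty parameter gives the optimal value, whereas (5) gives it exactly.

### 6.2 An agent who forms teams

Now the agent divides $2k$ workers into pairs. He chooses a perfect matching $M$ maximizing $\sum_{e\in M}a_e(x)$, and the principal loses $\sum_{e\in M}f_e(x)$. The $a_e$ and $f_e$ are polynomials computed by a program of length $T\ge n$, with $|f_e|\le1/k$ on $X$.

Every matching that is optimal at a contract sufficiently close to $x$ is also optimal at $x$. Hence the pessimistic loss $f$ is upper semicontinuous.

Edmonds' algorithm [7] uses a number of additions, subtractions, halvings and comparisons that is polynomial in $k$. Run on the lexicographically ordered weights $(a_e(x),f_e(x))$, it computes $f(x)$. By Theorem 5.2, $f$ is the pessimistic value function of a WSBP problem with second-order cones and size $(k+T)^{O(1)}$. By Theorem 3.1, the contract problem reduces to a disjoint bilinear program of polynomial size.

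Writing the agent's choice as a linear program over the matching polytope would require exponential size [14]. Moreover, no WLBP problem of any size has this value function when $f$ is discontinuous.

The optimistic loss $f_o$ is lower semicontinuous and is computed in the same way. Theorem 5.1 therefore applies to $\Gamma(x)=[f_o(x),f(x)]$. A single follower of polynomial size then preserves the best and worst case of every contract, and hence also the average and variation studied in [21].

## 7. Conclusions and further study

Over a polytope, the pessimistic value functions of bounded, strictly feasible WSBP problems are exactly the bounded upper semicontinuous semialgebraic functions. Every weak problem with such a value function reduces to a disjoint bilinear program over two spectrahedra. With real constants allowed, the least size of the WSBP representation is polynomially equivalent to the cost of evaluating the function by arithmetic, comparisons, and one final bounded semidefinite program.

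Two questions remain open here. First, we do not know whether the size bound survives polynomially many adaptive calls to a semidefinite solver. Second, our construction uses exponentially graded objective weights and doubly exponentially small intermediate values. It would be useful to know which value functions have small representations that are also well scaled.
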